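# On Two-Agent Chains, Satisfiability of Arbitrary Public Announcement Logic is $\Sigma^1_1$-complete with Common Knowledge and $\Sigma^0_1$-complete without It

Claude

*Autonomous unpublished manuscript*

**Abstract.** The published lower bounds for satisfiability of arbitrary, group and coalition announcement logics encode a two-dimensional grid. We ask what happens on one-dimensional models, where there are two agents and every equivalence class has at most two states. Over these *chain models*, satisfiability of each of the three logics with common knowledge is $\Sigma^1_1$-complete, even on the single frame of the consecutive numbers puzzle. Without common knowledge, satisfiability over chain models is $\Sigma^0_1$-complete. Hence none of the six logics has a finitary axiomatisation over chain models, and on this class common knowledge provably raises the complexity.

## 1 Introduction

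**Quantified Public Announcement Logics.** *Public announcement logic* [14] adds to *epistemic logic* (EL) an operator $[\psi]$ that discards all states where $\psi$ is false. Three of its extensions quantify over $\psi$. In *arbitrary public announcement logic* (APAL) [6], any epistemic formula may be announced. In *group announcement logic* (GAL) [1], the members of a group announce formulas that they know. In *coalition announcement logic* (CAL) [2], the other agents make simultaneous announcements of their own. Following [11], we call these logics QPALs. Their extensions with common knowledge, APALC, GALC and CALC [4, 11], are called QPALCs.

**Grids and Chains.** French and van Ditmarsch [10] proved that APAL is undecidable, and Ågotnes, van Ditmarsch and French [3] showed that satisfiability of each QPAL is $\Pi^0_1$-hard with two agents. Both proofs encode tilings, and both use an equivalence class that spans the whole grid. Galimullin and Kuijer [11] proved that satisfiability of QPALCs is $\Sigma^1_1$-hard. Their grid is what they call *tight*: it has three agents, and no class in the intended model has more than five states. They regard common knowledge as instrumental, since it is their only means of traversing such a grid.

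This suggests a question that, to our knowledge, has not been considered. *How tight can the models be before the hardness disappears, and is common knowledge really needed on the tightest ones?*

If only one agent has any uncertainty, then a bound on the size of classes also bounds the size of connected models, and satisfiability is decidable. So the first interesting case has two agents and classes of size at most two. Connected models are then paths or cycles. The best-known example is the frame

$$0 \;\overset{b}{\text{—}}\; 1 \;\overset{a}{\text{—}}\; 2 \;\overset{b}{\text{—}}\; 3 \;\overset{a}{\text{—}}\; 4 \;\overset{b}{\text{—}}\;\cdots$$

which underlies the consecutive numbers puzzle [9] and the electronic mail game [16]. We denote it by $\mathfrak N$. It has no room for a grid, and all that an announcement can do is shrink the interval around the current state. One might therefore expect the logics to be decidable here.

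**Overview of the paper and our results.** We determine the complexity of all six logics over chain models. For QPALCs, satisfiability is $\Sigma^1_1$-complete, even if the frame is fixed to be $\mathfrak N$. For QPALs, it is $\Sigma^0_1$-complete. So the hardness found in [11] survives in one dimension, and there it does depend on common knowledge.

The lower bounds come from the fact that announcements cannot separate bisimilar states. On a chain, two adjacent states are bisimilar exactly when the chain is symmetric about the edge between them. By cutting out a segment and then quantifying over announcements, we can test whether the segment is a palindrome. Such tests suffice to simulate a counter machine. They also allow us to traverse a *finite* segment without common knowledge. For the upper bound on QPALs, we show that every formula with a chain model has a finite or eventually periodic one, and that truth in an eventually periodic chain is definable in Presburger arithmetic.

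We borrow three ideas. Testing indistinguishability with a quantifier goes back to [10], and our formula $\mathit{sym}$ has the same shape as $\mathit{root}$ in [8] and $\mathit{up}$ in [11]. Expressing recurrence by deleting the recurring symbol comes from [11]. Writing successive configurations in alternating directions is a classical device from formal language theory [12].

**Outline of the paper.** Section 2 introduces the logics and chain models. Section 3 deals with QPALCs and Section 4 with QPALs. We discuss the results in Section 5.

## 2 Quantified Public Announcement Logics on Chains

Let $A=\{a,b\}$ be the set of agents and $P$ a countably infinite set of variables.

**Definition 2.1.** The languages of the QPALCs are given by

$$\varphi ::= p \mid \neg\varphi \mid (\varphi\wedge\varphi) \mid \square_i\varphi \mid [\varphi]\varphi \mid \blacksquare_G\varphi \mid Q\varphi,$$

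where $p\in P$, $i\in A$ and $G\subseteq A$. The quantifier $Q$ is $[!]$ in APALC, $[G]$ in GALC and $[\!\langle G\rangle\!]$ in CALC. Omitting $\blacksquare_G$ gives the QPALs, and omitting $Q$ gives PALC. Omitting both, together with $[\varphi]$, gives EL. The duals $\lozenge_i$, $\langle\psi\rangle$ and $\blacklozenge_G$ are as usual. We write $\blacksquare$ and $\blacklozenge$ when $G=A$.

**Definition 2.2.** A *model* $M=(S,\sim,V)$ has a non-empty set $S$ of states, equivalence relations $\sim_a$ and $\sim_b$ on $S$, and a valuation $V:P\to 2^S$. It is a *chain model* if every class of $\sim_a$ and of $\sim_b$ has at most two elements.

An *announcement* is an EL formula in the case of QPALs, and a PALC formula in the case of QPALCs. A *$G$-announcement* is a formula $\bigwedge_{i\in G}\square_i\psi_i$ in which each $\psi_i$ is an announcement. The empty conjunction is $\top$.

**Definition 2.3.** Let $M^\psi$ be the restriction of $M$ to the states that satisfy $\psi$. Variables and Boolean connectives have their usual meaning, and:

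- $M_s\models\square_i\varphi$ iff $M_t\models\varphi$ for all $t\sim_i s$;
- $M_s\models\blacksquare_G\varphi$ iff $M_t\models\varphi$ for all $t$ reachable from $s$ by the relations of agents in $G$;
- $M_s\models[\psi]\varphi$ iff $M_s\models\psi$ implies $M^\psi_s\models\varphi$;
- $M_s\models[!]\varphi$ iff $M_s\models[\psi]\varphi$ for every announcement $\psi$;
- $M_s\models[G]\varphi$ iff $M_s\models[\psi]\varphi$ for every $G$-announcement $\psi$;
- $M_s\models[\!\langle G\rangle\!]\varphi$ iff for every $G$-announcement $\psi$ true at $s$ there is an $(A\setminus G)$-announcement $\chi$ with $M_s\models\langle\psi\wedge\chi\rangle\varphi$.

We write $\approx$ for bisimilarity. Bisimilar states satisfy the same formulas, and they remain bisimilar when the models are restricted to a formula that they satisfy. This is the standard induction, first on the number of quantifiers and then on length; see [8, Theorem 7] for QPALs. In particular, truth at $s$ depends only on the connected component of $s$.

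In a chain model, let $si$ be the other state in the $\sim_i$-class of $s$, or $s$ itself if there is none. Iterating defines $sg$ for every $g\in\{a,b\}^*$, and $saa=sbb=s$. The formula

$$\bigcirc_i\varphi := \square_i\varphi\vee(\neg\varphi\wedge\lozenge_i\varphi)$$

is true at $s$ iff $\varphi$ is true at $si$.

**Lemma 1.** For states $s$ and $t$ of chain models, the following are equivalent: (i) $s\approx t$; (ii) $s$ and $t$ satisfy the same EL formulas; (iii) $sg$ and $tg$ satisfy the same variables, for all $g\in\{a,b\}^*$. In particular, $s\approx t$ implies $sg\approx tg$.

*Proof.* Invariance gives (i)$\Rightarrow$(ii), and the operators $\bigcirc_i$ give (ii)$\Rightarrow$(iii). The relation defined by (iii) is a bisimulation, because the $\sim_i$-class of $s$ is $\{s,si\}$. ∎

From now on, all models are chain models.

## 3 The Satisfiability Problem of QPALCs on Chains is $\Sigma^1_1$-complete

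**Definition 3.1.** A *two-counter machine* has finitely many locations and transitions. There is an initial location $\ell_0$. Some other locations may be *halting*, and these have no outgoing transitions. A transition has a source and a target. For each counter it also has a *guard*, which is 'zero' or 'positive', and an *update* in $\{-1,0,1\}$. The update $-1$ requires the guard 'positive'. Computations start in $\ell_0$ with both counters at $0$. A computation is *recurring* if it visits $\ell_0$ infinitely often.

Whether a machine has a halting computation is $\Sigma^0_1$-complete [13]. Whether a nondeterministic machine without halting locations has a recurring computation is $\Sigma^1_1$-hard [5].

### 3.1 Encoding a Computation

Fix a machine. We split each transition into four steps, each of which changes at most one counter. The *separators* are the symbols $\triangleright$ and $h$, and the pairs $(\tau,k)$ where $\tau$ is a transition and $0\le k\le 3$. They form a directed graph with the following edges:

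- $\triangleright\leadsto(\tau,0)$ if $\tau$ has source $\ell_0$;
- $(\tau,0)\leadsto(\tau,1)\leadsto(\tau,2)\leadsto(\tau,3)$;
- $(\tau,3)\leadsto(\tau',0)$ if the target of $\tau$ is the source of $\tau'$;
- $(\tau,3)\leadsto h$ if the target of $\tau$ is halting.

This graph has no loops and no cycles of length two. We give $(\tau,0)$ and $(\tau,1)$ the guards of $\tau$ for the first and second counter, respectively. Let $d(\tau,1)$ and $d(\tau,2)$ be the updates of $\tau$ for the first and second counter, and let $d(\tau,0)=d(\tau,3)=0$.

A *run* is a path $\triangleright=q_{-1}\leadsto q_0\leadsto q_1\leadsto\cdots$ that is infinite or ends in $h$, and for which the numbers

$$c_{-1}=c_0=0,\qquad c_{k+1}=c_{k-1}+d(q_k)$$

are such that $c_k$ satisfies the guard of $q_k$ whenever $q_k$ has one. The numbers $c_{4n}$ and $c_{4n-1}$ are then the values of the two counters after $n$ transitions. So infinite runs correspond to infinite computations, and finite runs to halting ones.

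Let $\Sigma$ consist of the separators and three further letters $u,v,m$. The *code* of a run is the word

$$\triangleright\,B_{-1}\,q_0\,B_0\,q_1\,B_1\,q_2\cdots,\qquad\text{where } B_k:=(uv)^{c_k}\,m\,(vu)^{c_{k+1}}.$$

Consecutive letters of a code are distinct. Moreover, $B_k$ is the reverse of $B_{k-1}$, except that one copy of $vu$ may be added or removed at the end furthest from $q_k$.

We now represent words in models. A *cell* is a $\sim_a$-class. Take a variable $p_\sigma$ for each $\sigma\in\Sigma$. A cell *carries* $\sigma$ if its states satisfy

$$\widehat\sigma:=\square_a\Big(p_\sigma\wedge\bigwedge_{\sigma'\ne\sigma}\neg p_{\sigma'}\Big).$$

The *walk* from $s$ is the sequence $s_n:=s(ba)^n$ for $n\in\mathbb Z$, where $(ba)^{-1}=ab$. The *word read from $s$* lists the letters carried by the cells of $s_0,s_1,s_2,\dots$. Since $(sa)_n=s_{-n}a$, the two states of a cell read the chain in opposite directions. Put $\bigcirc:=\bigcirc_b\bigcirc_a$ and

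$$\mathit{read}(\sigma_0\cdots\sigma_n):=\bigwedge_{k\le n}\bigcirc^k\widehat{\sigma_k}.$$

Call a formula *cellular* if, in every model, its truth value is constant on each cell. Let $\chi$ be cellular and true at $s$, and take the largest interval of indices $n$ around $0$ on which $s_n$ satisfies $\chi$. The component of $s$ in $M^\chi$ consists of the cells of these $s_n$. In $M^\chi$, the walk from $s$ is unchanged on this interval. At a finite end of the interval it *turns*: it visits the last cell twice and then retraces its steps. A turn therefore appears in the word as a doubled letter.

Quantifiers enter our reductions only through the formulas

$$\mathit{sym}_\sigma:=[!](\lozenge_a\lozenge_b\neg p_\sigma\to\square_a\lozenge_b\neg p_\sigma).$$

For group and coalition announcements, replace $[!]$ by $[A]$ and $[\!\langle A\rangle\!]$, which have the same meaning as each other. The next lemma holds for all six logics.

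**Lemma 2.**

1. If $s\approx sa$, then $\mathit{sym}_\sigma$ is true at $s$ and at $sa$.
2. Suppose that $p_\sigma$ is true at $s$ and $sa$, and false at $sb$ and $sbab$. If $s\not\approx sa$, then $\mathit{sym}_\sigma$ is false at $s$ and at $sa$.

*Proof.* (1) An announcement that keeps one of $s$ and $sa$ keeps both, and they remain bisimilar. So they agree on $\lozenge_b\neg p_\sigma$ afterwards.

(2) We find an announcement of the form $\square_a\chi$ that keeps $s$ and $sa$, and after which they disagree on $\lozenge_b\neg p_\sigma$. This suffices for all three quantifiers, since $b$ can announce $\square_b\top$.

If $p_\sigma$ is true at $sab$, take $\chi=\top$. Suppose it is false there. We have $sb\not\approx sab$, since otherwise $s\approx sa$. We also have $sb\not\approx saba$, since otherwise $sbab\approx sa$, and these states disagree on $p_\sigma$. By Lemma 1, some EL formula $\psi$ is false at $sb$ and true at $sab$ and $saba$. The announcement $\square_a(p_\sigma\vee\psi)$ keeps $s$, $sa$ and $sab$, and removes $sb$. Afterwards, $\lozenge_b\neg p_\sigma$ is true at $sa$ and false at $s$. ∎

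Let $q$ be a separator other than $\triangleright$ and $h$. Put $\alpha_q:=vu$ if $d(q)=-1$, and $\beta_q:=vu$ if $d(q)=1$. In all other cases these words are empty. The following cellular formulas mark the places where we cut the chain:

$$\mathit{prev}_q:=\bigvee_{q^-\leadsto q}\lozenge_a\,\mathit{read}(\alpha_q q^-),\qquad \mathit{next}_q:=\bigvee_{q\leadsto q^+}\lozenge_a\,\mathit{read}(\beta_q q^+).$$

The intended picture, with bars at the cuts and $y^R$ denoting the reverse of $y$, is

$$\cdots\; q^-\,\alpha_q^R\;\big|\;y^R\;q\;y\;\big|\;\beta_q\,q^+\;\cdots$$

We require that making both cuts leaves a palindrome, and that making only the first does not:

$$\mathit{step}_q:=[\neg\mathit{prev}_q\wedge\neg\mathit{next}_q]\,\mathit{sym}_q\;\wedge\;[\neg\mathit{prev}_q]\,\neg\mathit{sym}_q.$$

We also require that every cell carries a letter, and that no letter other than $h$ is doubled:

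$$\mathit{letters}:=\widehat h\vee\bigvee_{\sigma\ne h}(\widehat\sigma\wedge\neg{\bigcirc}\widehat\sigma).$$

**Lemma 3.** Let $\mathit{letters}$ hold throughout $M$. Suppose that the word read from $ta$ begins with $q\,y\,\alpha_q\,q^-$, where $q^-\leadsto q$ and $y$ is a non-empty word over $\{u,v,m\}$.

1. If $\mathit{step}_q$ is true at $t$, then the word read from $t$ begins with $q\,y\,\beta_q\,q^+$ for some $q^+$ with $q\leadsto q^+$.
2. If the word read from $t$ begins in this way, and the valuation at each state is determined by the letter of its cell, then $\mathit{step}_q$ is true at $t$ and $ta$.

*Proof.* Let $y=y_1\cdots y_n$, and call the cell of $t_k$ *cell $k$*. Each word tested by $\mathit{prev}_q$ or $\mathit{next}_q$ has exactly one separator, at its end. So a successful test must end at the first separator that it meets.

From cells $-n,\dots,0$, the first separator met in either direction is $q$, or is $q^-$ at a distance greater than $|\alpha_q|$. Now $q$ is neither its own predecessor nor its own successor, and $q^-$ is not a successor of $q$. So these cells satisfy neither $\mathit{prev}_q$ nor $\mathit{next}_q$. Cell $-n-1$ satisfies $\mathit{prev}_q$.

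Hence, after either of the two updates in $\mathit{step}_q$, the word read from $ta$ begins with $q\,y\,y_n$. By Lemma 2, applied to $ta$, in either updated model $\mathit{sym}_q$ holds at $t$ iff it holds at $ta$ iff $t\approx ta$.

(1) After the first update, $t\approx ta$, so the word read from $t$ also begins with $q\,y\,y_n$. As $qy$ has no doubled letter, the walk does not turn before cell $n$. Thus cells $1,\dots,n$ survive and spell $y$. By $\mathit{letters}$, cell $n+1$ does not carry $y_n$ in $M$, so it has been removed.

If cell $n+1$ satisfied $\mathit{prev}_q$, the two updates would leave the same component around $t$, contradicting $\mathit{step}_q$. So it satisfies $\mathit{next}_q$. If $\beta_q$ is empty, we are done. Otherwise, $\beta_q q^+$ cannot be read towards cell $0$, since the first separator in that direction is $q$. So it is read away from cell $0$, as required.

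(2) By the same reasoning as on the other side, cells $1,\dots,n$ satisfy neither formula, while cell $n+1$ satisfies $\mathit{next}_q$ but not $\mathit{prev}_q$. The first update leaves the palindrome $y^Rqy$, so $t\approx ta$ by Lemma 1. After the second update, the words read from $t$ and $ta$ differ at position $n+1$, so $t\not\approx ta$. ∎

Let $\mathit{guard}_q$ be $\bigcirc\widehat m$ if the guard of $q$ is 'zero', $\bigcirc\widehat u$ if it is 'positive', and $\top$ if there is none. With $q$ in the conjunction ranging over separators other than $\triangleright$ and $h$, put

$$\mathit{run}:=\square_a\Big(\mathit{letters}\wedge\bigwedge_q(\widehat q\to\mathit{guard}_q\wedge\mathit{step}_q)\Big),\qquad \mathit{init}:=\bigvee_{\triangleright\leadsto q}\mathit{read}(\triangleright\, m\, q).$$

Neither formula contains common knowledge, and $\mathit{run}$ is cellular.

For a code $W=\triangleright W'$ we define a model $M(W)$. If $W$ is infinite, the frame is $\mathfrak N$, and the cells $\{0\},\{1,2\},\{3,4\},\dots$ spell $W$. If $W$ is finite, the frame is a path of two-state cells that spells $(W')^R\triangleright W'$. In both cases, the only variable true in a cell carrying $\sigma$ is $p_\sigma$.

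**Lemma 4.**

1. If $W$ is the code of a run, then $\mathit{run}$ holds throughout $M(W)$, and $\mathit{init}$ holds in the cell carrying $\triangleright$.
2. If $\mathit{run}$ holds throughout the component of $s$ and $\mathit{init}$ holds at $s$, then the word read from $s$ is the code of an infinite run or begins with the code of a finite run.

*Proof.* (1) The formulas $\mathit{letters}$ and $\mathit{init}$ are immediate. Both neighbours of $q_k$ carry $m$ if $c_k=0$, and both carry $u$ otherwise, which gives $\mathit{guard}_{q_k}$. For $y=(uv)^{c_k}m(vu)^{\min(c_{k-1},c_{k+1})}$ we have

$$B_{k-1}^R=y\,\alpha_{q_k},\qquad B_k=y\,\beta_{q_k}.\tag{$*$}$$

So Lemma 3(2) gives $\mathit{step}_{q_k}$.

(2) We construct the run by induction, starting from $\mathit{init}$. Suppose that the word begins with $\triangleright B_{-1}q_0\cdots B_{k-1}q_k$, that $q_k\ne h$, and that the guards before $q_k$ are satisfied. The formula $\mathit{guard}_{q_k}$, evaluated at the state that faces $B_{k-1}$, shows that $c_k$ satisfies the guard of $q_k$. If $d(q_k)=-1$, then $c_{k-1}>0$ by the guard of $q_{k-1}$. So $c_{k+1}:=c_{k-1}+d(q_k)$ is non-negative. By $(*)$ and Lemma 3(1), the word continues with $B_kq_{k+1}$, where $q_k\leadsto q_{k+1}$. ∎

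### 3.2 Encoding Recurrence

For $k\in\{0,1\}$, let $\mathit{acc}_k$ be the disjunction of the formulas $\widehat{(\tau,k)}$ over all transitions $\tau$ with source $\ell_0$. Put

$$\Phi:=\mathit{init}\wedge\blacksquare\,\mathit{run}\wedge\blacksquare[\neg\mathit{acc}_1]\blacklozenge\,\mathit{acc}_0.$$

**Theorem 1.** For a machine without halting locations, the following are equivalent: (i) it has a recurring computation; (ii) $\Phi$ is satisfiable on $\mathfrak N$; (iii) $\Phi$ is satisfiable in a chain model.

*Proof.* Assume (i), and let $W$ be the code of the corresponding run. The model $M(W)$ has infinitely many $\mathit{acc}_1$-cells. Removing them leaves finite segments, each of which ends just before an $\mathit{acc}_1$-cell. The last separator of each segment therefore satisfies $\mathit{acc}_0$. Together with Lemma 4(1), this gives (ii). Clearly (ii) implies (iii).

Assume $M_s\models\Phi$. By Lemma 4(2), the word read from $s$ is the code of an infinite run. Its separator $q_1$ satisfies $\mathit{acc}_1$. Suppose that there is a last $n\ge0$ such that $s_n$ satisfies $\mathit{acc}_1$. After the update with $\neg\mathit{acc}_1$, the component of $s_{n+1}$ consists of the cells of the $s_k$ with $k>n$. By the last conjunct of $\Phi$, one of these satisfies $\mathit{acc}_0$. The next separator then satisfies $\mathit{acc}_1$, a contradiction. So the computation is recurring. ∎

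**Theorem 2.** Satisfiability of each QPALC is $\Sigma^1_1$-complete over chain models, and also over the single frame $\mathfrak N$.

*Proof.* Hardness follows from Theorem 1. For membership, note that connected chain models are countable.

A *truth table* for a countable model $M$ assigns a set $S_\rho\subseteq S$ to every finite sequence $\rho$ of formulas, and a set $T(\rho,\varphi)\subseteq S_\rho$ to every such $\rho$ and formula $\varphi$. We require that $S_\rho=S$ for empty $\rho$, and that $S_{\rho\psi}=T(\rho,\psi)$. We also require that $T(\rho,\varphi)$ obeys the semantic clause for the main connective of $\varphi$ in the restriction of $M$ to $S_\rho$, where truth after an update with $\psi$ is looked up at $\rho\psi$.

These conditions are arithmetical, and the actual extensions satisfy them. Conversely, by induction on the number of quantifiers in $\varphi$ and then on its length, for all $\rho$ at once, $T(\rho,\varphi)$ is the extension of $\varphi$ in the restriction to $S_\rho$. So $\varphi$ is satisfiable iff there are a countable model of the required kind and a truth table in which $\varphi$ holds somewhere. This is a $\Sigma^1_1$ statement. ∎

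## 4 The Satisfiability Problem of QPALs on Chains is $\Sigma^0_1$-complete

### 4.1 Traversing a Finite Chain

To encode halting without common knowledge, we need another way to say that $\mathit{run}$ holds far from the current state. We place a palindrome inside a chain that is not symmetric. If a formula fails inside the palindrome, it fails on both sides, and cutting at the failures hides the asymmetry of the chain. This can be detected from the centre.

**Lemma 5.** Let $\theta$ and $\varphi$ be cellular, let $\chi:=[\theta]\varphi$, and let $M_s\models\theta\wedge\chi$. Let $N$ be the component of $s$ in $M^\theta$. Suppose that $s\approx sa$ in $N$, and $s\not\approx sa$ in $M^\chi$. Then $\varphi$ holds throughout $N$, and $N$ is not the whole component of $s$ in $M$.

*Proof.* Let $E$ be the largest interval of indices $n$ around $0$ on which $s_n$ satisfies $\theta$ in $M$. Then $N$ consists of the cells of the $s_n$ with $n\in E$.

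Suppose that $\varphi$ fails in $N$ at $s_n$, where $n\in E$ and $|n|$ is minimal. Since $\chi$ holds at $s$, we have $n\ne0$. Since $s\approx sa$ in $N$, the formula $\varphi$ also fails at position $-n$ of the walk computed in $N$. If that walk turned on its way to position $-n$, it would end in the cell of some $s_k$ with $k\in E$ and $|k|<|n|$, contradicting minimality. So $-n\in E$, and $\varphi$ fails in $N$ at $s_{-n}$.

It follows that the components of $s$ in $M^\chi$ and in $N^\varphi$ coincide: both consist of the cells of the $s_k$ with $|k|<|n|$. But $s\approx sa$ in $N^\varphi$, because updates preserve bisimilarity. This contradiction shows that $\varphi$ holds throughout $N$.

If $N$ were the whole component of $s$ in $M$, it would now also be the component of $s$ in $M^\chi$. This again contradicts $s\not\approx sa$ in $M^\chi$. ∎

Take a new variable $e$, let $\theta:=\square_a\neg e$, and put

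$$\Psi:=\langle\theta\rangle(\mathit{init}\wedge\mathit{sym}_\triangleright)\;\wedge\;\big\langle[\theta]\mathit{run}\big\rangle\neg\mathit{sym}_\triangleright.$$

**Theorem 3.** In each of the six logics, the following are equivalent: (i) the machine has a halting computation; (ii) $\Psi$ is satisfiable in a finite chain model; (iii) $\Psi$ is satisfiable in a chain model.

*Proof.* Assume (i), and let $W$ be the code of a finite run. Form $M$ by attaching to one end of $M(W)$ a further cell in which $e$ is true. Let $s$ be in the cell carrying $\triangleright$. Then $M^\theta=M(W)$, where $s\approx sa$, so the first conjunct of $\Psi$ holds. By Lemma 4(1), $[\theta]\mathit{run}$ holds throughout $M$. The extra cell makes $s\not\approx sa$ in $M$, so Lemma 2(2) gives the second conjunct. This proves (ii), which implies (iii).

Assume $M_s\models\Psi$, and let $N$ be the component of $s$ in $M^\theta$. By $\mathit{init}$ and Lemma 2(2), $s\approx sa$ in $N$. By Lemma 2(1), $s\not\approx sa$ after the update with $[\theta]\mathit{run}$. So Lemma 5 shows that $\mathit{run}$ holds throughout $N$, and that the walk in $N$ turns on at least one side.

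In $N$, the same word is read from $s$ and from $sa$, so this word has a doubled letter. It is therefore not the code of an infinite run. By Lemma 4(2), it begins with the code of a finite run. ∎

### 4.2 Eventually Periodic Models

For a function $w:\mathbb Z\to2^P$ and a non-empty interval $I\subseteq\mathbb Z$, let $M[I]$ be the model with states $I$ and valuation $w$, in which $2n\sim_a2n+1$ and $2n-1\sim_b2n$ whenever both points lie in $I$. We call it a *line*. Every infinite connected chain model is isomorphic to a line.

Let $w_I:\mathbb Z\to2^P$ be obtained from the restriction of $w$ to $I$ by repeated reflection at the ends of $I$. That is, $w_I$ agrees with $w$ on $I$ and is invariant under reflection in $\min I-\frac12$ and in $\max I+\frac12$, whenever these exist. For $x\in I$, the valuation at $xg$ in $M[I]$ is the value of $w_I$ at the point $xg$ computed in $\mathbb Z$.

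Exactly one automorphism of the two-agent frame on $\mathbb Z$ takes $x$ to $y$. It is a translation if $y-x$ is even, and a reflection otherwise. By Lemma 1, $x\approx y$ in $M[I]$ iff this automorphism preserves $w_I$.

A *mirror* of $I$ is a half-integer $c$, lying between two points of $I$, such that reflection in $c$ preserves $w_I$. The *chamber* of $s$ in $I$ is the largest subinterval around $s$ that has no mirror of $I$ between two of its points. A line is *reduced* if no two distinct points of it are bisimilar.

**Lemma 6.** Suppose that $I\ne\mathbb Z$ or that $w$ is not periodic.

1. If $x<y$ and $x\approx y$ in $M[I]$, then $I$ has a mirror between $x$ and $y$.
2. If $F$ is the chamber of $s$ in $I$, then $M[I]_s\approx M[F]_s$ and $M[F]$ is reduced.

*Proof.* (1) If $y-x$ is odd, take $(x+y)/2$. Otherwise $w_I$ has period $y-x$, so by assumption $I$ has an end. Thus $w_I$ is invariant under reflection in some half-integer $c$. It is then invariant under reflection in $c+k(y-x)/2$ for every $k\in\mathbb Z$, and one of these points lies between $x$ and $y$.

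(2) Each end of $F$ is an end of $I$ or lies next to a mirror. So $w_F=w_I$, and $M[I]_x\approx M[F]_x$ for all $x\in F$. Now apply (1). ∎

If $I=\mathbb Z$ and $w$ is periodic, then $M[I]$ is bisimilar to a finite cycle. So every pointed chain model is bisimilar to a finite one or to a reduced line.

Call an interval $K$, and the line $M[K]$, *tame* if $w$ is eventually periodic in each direction in which $K$ is unbounded. Finite intervals are tame, and so are subintervals of tame intervals.

Next we describe what the QPAL quantifiers can do on a line. A *$!$-move* at $(I,s)$ is the component of $s$ in $M[I]^\psi$, for an EL formula $\psi$ true at $s$. For an agent $i$, an *$i$-move* is defined in the same way, with $\psi$ of the form $\square_i\psi'$. Moves are intervals, and the component left by a conjunction is the intersection of the components left by its conjuncts. So each quantifier chooses some moves, universally or existentially, and evaluates its argument in their intersection. If it chooses none, the intersection is $I$.

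**Lemma 7.** Let $L\subseteq K\subseteq I$ be intervals with $s\in L$. Suppose that $K$ is tame, that $K$ contains every point of $I$ adjacent to $L$, and that distinct points of $K$ are not bisimilar in $M[I]$. Then:

- the intersections of the $!$-moves at $(I,s)$ with $L$ are exactly the intervals $H$ with $s\in H\subseteq L$;
- the intersections of the $i$-moves with $L$ are exactly those $H$ for which, in addition, no $i$-edge joins $H$ to $L\setminus H$.

*Proof.* We first show that for each $x\in K$ there is an EL formula true at $x$ and at no other point of $K$. If $K$ is finite, this follows from Lemma 1.

If $K$ is infinite, let $n$ be an even period of $w$ on the tails of $K$. The function $w_I$ does not have period $n$, since $K$ would then contain distinct bisimilar points. So $w_I(z)$ and $w_I(z+n)$ differ on a variable $p$, for some $z$. Let $g,g'\in\{a,b\}^*$ lead in $\mathbb Z$ from $x$ to $z$ and to $z+n$. Using $\bigcirc_a$ and $\bigcirc_b$, write a formula that is true at $y$ iff $yg$ and $yg'$ disagree on $p$. It is true at $x$. It is false at all but finitely many $y\in K$, because for $y$ far enough out, $yg$ and $yg'$ lie $n$ apart in a periodic tail. Lemma 1 excludes the finitely many remaining points.

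Every intersection of a move with $L$ clearly has the stated form. Conversely, given $H$, let $X$ be the set of the at most two points of $L\setminus H$ adjacent to $H$. Choose an EL formula $\psi$ that, within $K$, is false exactly on $X$. The move determined by $\psi$ meets $L$ in $H$. If no $i$-edge joins $H$ to $X$, then $\square_i\psi$ is also true on $H$ and false on $X$, which gives the required $i$-move. ∎

**Theorem 4.** A QPAL formula that is satisfiable in a chain model is satisfiable in a finite chain model or in a tame line.

*Proof.* We may assume that the formula is true at a point $s$ of a reduced line $M[I_0]$ that is not tame. Applying an automorphism of $\mathbb Z$, we may also assume that $s\in\{0,1\}$, that $I_0$ is unbounded to the right, and that $w$ is not eventually periodic to the right. For $j\ge1$, put

$$K_j:=\begin{cases}I_0\cap(-\infty,j]&\text{if } I_0\cap(-\infty,1]\text{ is tame},\\ [-j,j]&\text{otherwise.}\end{cases}$$

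In the second case, $I_0=\mathbb Z$ and neither tail of $w$ is eventually periodic. In both cases, the $K_j$ are tame and exhaust $I_0$. All intervals below are subintervals of $I_0$.

**Claim 1.** For every $j$ there is a $j'$ such that no interval $I\not\subseteq K_{j'}$ has a mirror between two points of $K_j$.

**Proof of Claim 1.** Otherwise, for each $n$ there is an interval $I_n\not\subseteq K_n$ with such a mirror $c_n$. Passing to a subsequence, and using the left–right symmetry in the second case, we may assume that $I_n$ has a point greater than $n$. Since $c_n<j$, it then contains $[j,n]$.

Let $d_n$ be the number of points of $I_n$ to the left of $c_n$, which may be infinite. Passing to a further subsequence, we are in one of three situations.

*The numbers $d_n$ have a constant finite value $d$.* Then $w_{I_n}$ is invariant under two reflections whose centres are $d$ apart, so it has period $2d$. Hence $w$ has period $2d$ on $[j,\infty)$, a contradiction.

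*We have $d_n\to\infty$, and $c_n$ has a constant value $c$.* Then $I_0=\mathbb Z$ and $w$ is symmetric about $c$. This is impossible, since $M[I_0]$ is reduced.

*We have $d_n\to\infty$ and $c_n\to-\infty$.* Then we are in the first case of the definition of $K_j$, and $w$ has some period $k$ on a left tail. For large $n$, this tail contains the part of $I_n$ to the left of $c_n$. To the right of $c_n$, the function $w_{I_n}$ consists of alternately reversed copies of that part. Each copy has length $d_n$ and period $k$.

Since $w$ is not eventually periodic to the right, there are $x\ge j$ and $x'>x+k$ with $w(x)\ne w(x+k)$ and $w(x')\ne w(x'+k)$. For large $n$, each of $[x,x+k]$ and $[x',x'+k]$ must therefore contain a junction between two copies. So $d_n\le x'+k-x$, contradicting $d_n\to\infty$. This proves Claim 1.

**Claim 2.** For every QPAL formula $\varphi$ and every $j$ there is a $j'\ge j$ with the following property. If $I\cap K_{j'}=J\cap K_{j'}$ and $x\in I\cap K_j$, then $M[I]_x\models\varphi$ iff $M[J]_x\models\varphi$.

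**Proof of Claim 2.** Call such a $j'$ a *bound for* $(\varphi,j)$. Any larger number is also a bound. We use induction on $\varphi$. Variables and Boolean connectives are immediate, and a bound for $(\varphi,j+1)$ is a bound for $(\square_i\varphi,j)$.

For $[\chi]\varphi$, let $j_1$ be a bound for $(\varphi,j)$, and let $j'$ be a bound for $(\chi,j_1)$. Then $\chi$ holds at the same points of $K_{j_1}$ in the two models. If it holds at $x$, the two components of $x$ after the update have the same intersection with $K_{j_1}$. So they agree on $\varphi$ at $x$.

For $Q\varphi$, let $j_1$ be a bound for $(\varphi,j)$. Apply Claim 1 to $j_1+1$ to obtain $j_2\ge j_1+1$, and put $j':=j_2+1$. If $I=J$, there is nothing to prove. Otherwise, one of them extends beyond $K_{j'}$. Being an interval that contains $x$, it has a point in $K_{j'}\setminus K_{j_2}$, and this point also belongs to the other. Thus neither $I$ nor $J$ is contained in $K_{j_2}$.

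By Claim 1 and Lemma 6(1), Lemma 7 applies to both $I$ and $J$, with the same $L=I\cap K_{j_1}$ and $K=I\cap K_{j_1+1}$. So every move in one model is matched by a move of the same kind in the other that has the same intersection with $K_{j_1}$. Intersections of matched moves again agree on $K_{j_1}$. By the choice of $j_1$, they agree on $\varphi$ at $x$. Hence the two models agree on $Q\varphi$, which proves Claim 2.

Finally, apply Claim 2 to the given formula with $j=1$, $I=I_0$ and $J=K_{j'}$. The formula is true at $s$ in the tame line $M[K_{j'}]$. ∎

Only finitely many valuations occur in a finite model or a tame line. Given $\varphi$, we can keep its variables, introduce one new variable for each valuation that occurs, and make all other variables false. Every old variable is equivalent in the model to a Boolean combination of the new ones, and conversely. So the available announcements are the same in all submodels, and the truth of $\varphi$ is unchanged. We may therefore assume that the models of Theorem 4 have finite descriptions.

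**Lemma 8.** Truth of a QPAL formula in a finitely described finite model or tame line is decidable.

*Proof.* In a finite model, the definable sets are the unions of bisimilarity classes, so we can search through all announcements. This also covers periodic lines on $\mathbb Z$, which are bisimilar to finite cycles.

Let $M[I_0]$ be any other tame line. On $I_0$, the relations $p\in w(x)$ and $w(x)=w(y)$ are definable in Presburger arithmetic, the first-order theory of $(\mathbb Z,+,<)$. So are $\sim_a$ and $\sim_b$. We represent a subinterval by its endpoints, with flags for infinite ends, and a half-integer $c$ by $2c$.

We claim that '$c$ is a mirror of $I$' is definable. For $c$ between two points of $I$, let $d$ be the smaller of the numbers of points of $I$ on the two sides of $c$. If $d$ is infinite, then $I=\mathbb Z$, and the condition is that $w(x)=w(2c-x)$ for all $x$.

If $d$ is finite, then $w_I$ is invariant under reflection at an end of $I$ at distance $d$ from $c$. So $c$ is a mirror iff $w_I$ has period $2d$. Every integer is mapped into $I$ by a symmetry of $w_I$, so this holds iff

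$$w(x)=w_I(x+2d)=w_I(x-2d)\quad\text{for all }x\in I.$$

As $2d\le|I|$, each of $x\pm2d$ is brought into $I$ by at most one reflection. Hence the condition is definable, and so are chambers.

We now define by recursion a Presburger formula $T_\varphi(I,x)$ that expresses $M[I]_x\models\varphi$. Variables, Boolean connectives and $\square_i$ are translated directly. For $[\chi]\varphi$, we say that if $T_\chi(I,x)$ holds, then $T_\varphi(H,x)$ holds for the largest interval $H\subseteq I$ around $x$ on which $T_\chi(I,\cdot)$ holds.

For $Q\varphi$, Lemma 6(2) allows us to replace $I$ by the chamber $F$ of $x$. Lemma 7, with all three intervals equal to $F$, describes the moves at $(F,x)$ by conditions on their endpoints. We quantify over these endpoints and apply $T_\varphi$ to the intersection of the chosen moves.

The construction is effective, and Presburger arithmetic is decidable [15]. ∎

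**Theorem 5.** Satisfiability of each QPAL over chain models is $\Sigma^0_1$-complete.

*Proof.* Hardness follows from Theorem 3. For membership, enumerate the finitely described pointed finite chain models and tame lines, and test each using Lemma 8. By Theorem 4, this search succeeds iff the formula is satisfiable. ∎

By a finitary axiomatisation we mean one with recursively enumerable (RE) sets of axioms and finite-premise rules. Its theorems form an RE set, so Theorems 2 and 5 have the following consequences.

**Corollary 1.** Over chain models, the validities of each QPAL are co-RE but not RE, and the validities of each QPALC are $\Pi^1_1$-complete. None of the six logics has a finitary axiomatisation over this class.

**Corollary 2.** No computable translation from a QPALC into a QPAL preserves both satisfiability and unsatisfiability over chain models.

## 5 Discussion

Table 1 compares our results with the published lower bounds for unrestricted models. Its last row follows from Theorem 3 and exhaustive model checking on finite models.

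| | APAL, GAL, CAL | APALC, GALC, CALC |
|---|---|---|
| All $S5$-models | $\Pi^0_1$-hard [3] | $\Sigma^1_1$-hard with three agents [11] |
| Chain models | $\Sigma^0_1$-complete (Thm. 5) | $\Sigma^1_1$-complete (Thm. 2) |
| Finite chain models | $\Sigma^0_1$-complete | $\Sigma^0_1$-complete |

*Table 1: Complexity of satisfiability.*

On chains, the hardness is caused by the requirement that announcements be *definable*. Suppose instead that $[!]$ ranged over all subsets of the model. Then APALC would translate directly into monadic second-order logic, which is decidable on labelled paths and cycles by Büchi's theorem [7]. A definable announcement has to respect the symmetries of the chain, and this allows a formula to recognise palindromes.

Our results also make precise, for chains, the role that Galimullin and Kuijer [11] ascribe to common knowledge. A QPAL formula can check every step of a finite computation, however long. But by Theorem 4, it cannot force an infinite chain that is not eventually periodic, whereas a QPALC formula can enforce an arbitrary recurring computation. The proof of Theorem 4 depends on the very limited symmetries of a line. We make no claim about whether the gap persists with a third agent or with classes of three states.
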